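# Bounded integer-valued time series with arbitrary autocovariances and nearly linear conditional means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Link functions for bounded counts are designed to keep the conditional mean close to linear and the autocorrelations close to those of an autoregressive moving-average (ARMA) process. We determine how far this aim can be met. Prescribe a mean $\mu$ and any spectral density, with variance $\sigma^2$ and one-step prediction error variance $\tau^2>1/4$, and put $x=\min(\mu,d-\mu)/\sigma$. If $x\ge\sqrt2+40/(\tau-1/2)$, some stationary series on $\{0,\dots,d\}$ has exactly this mean and spectral density. Neither $1/4$ nor $\sqrt2$ can be lowered. For large $x$, its conditional mean and conditional variance can be matched jointly to those of the Gaussian model, with relative error $\exp\{-(1-o(1))x^2\tau^2/(2\tau^2+8)\}$, uniformly in the spectral density. Conversely, certain ARMA spectra force an error of at least $\exp\{-(1+o(1))x^2/2\}$ on every bounded series. Thus exact linearity is unattainable in general, and our exponent is optimal as $\tau$ grows. Mixing versions are obtained for causal invertible ARMA and long-memory spectra.

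**Keywords:** Bounded integer-valued time series, Conditional mean, Conditional variance, Link function, Prediction error, Vector balancing.

## 1 Introduction

Counts with a known upper limit $d$ arise whenever a fixed group of units is monitored over time. A Gaussian series may have any autocovariance function, and it always has a linear conditional mean and a constant conditional variance. Much of the work on bounded counts tries to recover these three properties on the range $\{0,\dots,d\}$.

McKenzie (1985) obtained an AR(1) structure by binomial thinning. Cui & Lund (2009) superposed renewal processes, and Jentsch & Reichmann (2019) admitted negative coefficients in binary models under a bound on their absolute sum. Jia et al. (2023) transformed a latent Gaussian series, which yields any marginal law but alters the correlations. Random rounding (Liu & Yuan, 2013; Weiß & Zhu, 2024) gives ARMA correlations on the unbounded range $\mathbb Z$. Seo (2026) characterized the linear processes with independent innovations that respect a one-sided bound. In the scalar case their coefficients must be absolutely summable.

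For bounded counts, Weiß & Jahn (2022) passed the linear predictor through a soft-clipping function. Liu & Yuan (2024) combined a clipped-Laplace link with a joint model for the mean and variance. They derive an exact ARMA structure only for nonnegative coefficients, when the link stays in its linear part. Their starting point is the sharp inequality
$$R(\mu)\le \operatorname{var}(D)\le\mu(d-\mu),\qquad R(\mu)=(\mu-\lfloor\mu\rfloor)(\lfloor\mu\rfloor+1-\mu)\le\tfrac14, \tag{1.1}$$
for a single count $D$ with mean $\mu$. Their work raises two questions. What replaces (1.1) when a whole autocovariance function is prescribed? How nonlinear must the conditional mean then be?

For binary series, McMillan (1955) and Shepp (1967) describe the attainable covariances by an infinite family of inequalities, which is hard to apply. Emery & Lantuéjoul (2026) study general sets of values, and Borichev et al. (2017) give spectral obstructions. We seek conditions that involve only the mean and two classical variances.

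Write $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g(\omega)\,d\omega$. For an even integrable $f\ge0$ and $\mu\in(0,d)$, put
$$\gamma(k)=\langle f e^{ik\omega}\rangle,\qquad \sigma^2=\langle f\rangle,\qquad \tau^2=\exp\langle\log f\rangle,\qquad m=\min(\mu,d-\mu).$$
We assume $\tau>0$. A *realization* of $(\mu,f)$ is a strictly stationary series $(D_t)$ on $\{0,\dots,d\}$ with mean $\mu$ and autocovariance $\gamma$. Let $\mu_t$ and $\sigma_t^2$ be its conditional mean and variance given $\mathcal F_{t-1}=\sigma(D_{t-1},D_{t-2},\dots)$. Let $\xi_t$ be the best linear predictor of $D_t$ from the past. The Kolmogorov–Szegő formula gives
$$\tau^2=E(D_t-\xi_t)^2=E(\sigma_t^2)+E(\mu_t-\xi_t)^2. \tag{1.2}$$
Each side of (1.1) has a counterpart for series.

**Proposition 1.1.** (Two obstructions)

(a) *Let $\mu$ be irrational, or a reduced fraction with even denominator. For every $\tau<1/2$, some autoregressive spectral density with prediction error variance $\tau^2$ has no realization, whatever $d$ is.*

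(b) *For every $x<\sqrt2$, there is an AR(2) autocorrelation function such that every stationary series on $\{0,\dots,d\}$ having it satisfies $m>x\sigma$.*

We show that every spectral density is realized once these two obstructions are avoided with an explicit margin. Our main result controls the conditional mean and variance at the same time, with an error of Gaussian-tail size in $m/\sigma$. We also prove that an error of this size is unavoidable. The upper bounds do not depend on the model order, the signs of the coefficients or the length of the memory.

The construction draws on the proof of the Komlós conjecture by Guo et al. (2026). We use the splitting operator of Karingula & Lovett (2026) and the cosine density used by Smirnov & Vershynin (2026). Ercan (2026) represents balanced signings as conditional means of a reference vector, and we use a similar device. In the Komlós problem one chooses the signs. Here the noise is imposed, and each correction must be fixed before the next observation is drawn.

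Section 2 introduces the rounding model and the link. Section 3 gives the stationary models, Section 4 the lower bound, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2 A rounding model and a feedback link

We first construct one integer with a given mean and variance, and then a finite stretch of a series. Throughout, $|\cdot|$ is the Euclidean norm, $u_{<t}=(u_1,\dots,u_{t-1})$, and $G$ denotes a standard normal variable.

### 2.1 Rounding with a prescribed variance

The random rounding of Liu & Yuan (2013) sends $y\in\mathbb R$ to $\lfloor y\rfloor$ or $\lfloor y\rfloor+1$, with mean $y$ and variance $R(y)$. We also need a version whose error is a conditional mean of a normal variable.

**Proposition 2.1.** *Let $s\ge1/2$, $M\ge2$ and $\bar s^2=(s^2+4)/(1-M^{-2})$. For every $y\in\mathbb R$ there is a pair $(D,G)$, with $D$ taking finitely many integer values, such that $\eta=D-y$ satisfies*
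$$E\eta=0,\qquad E\eta^2=s^2,\qquad E(\bar sG\mid D)=\eta,\qquad E(|G|\mid D)\le M+2 .$$

### 2.2 The feedback link

The next result is a causal form of the Komlós theorem.

**Proposition 2.2.** *Let $v_1,\dots,v_n\in\mathbb R^n$, $b>0$ and $B\ge9\pi b\max_k|v_k|>0$. There are functions $\beta_k=\beta_k(\eta_{<k})$ on $[-b,b]^{k-1}$ with the following properties.*

(a) *For every $\eta\in[-b,b]^n$,*
$$\Big\|\sum_k(\eta_k+\beta_k)v_k\Big\|_\infty\le B,\qquad |\eta+\beta|^2\le18|\eta|^2 .$$

(b) *If $(\eta_k)$ is a martingale difference sequence in $[-b,b]$ with conditional variances at most $s^2\le b^2$, then $E\beta_k=0$ and $E\beta_k^2\le(40sb|v_k|/B)^2$.*

Now fix real numbers $y_1,\dots,y_n$ and a filter $(\psi_j)_{j\ge0}$ with $\psi_0=1$ and $\|\psi\|^2=\sum_j\psi_j^2<\infty$. We generate integers $D_1,\dots,D_n$ by
$$D_t=\lambda_t+\eta_t,\qquad \lambda_t=y_t+\sum_{k<t}\psi_{t-k}(\eta_k+\beta_k)+\beta_t,\qquad E(\eta_t\mid D_{<t})=0, \tag{2.1}$$
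where $\beta_t$ is a function of $D_{<t}$. The choice $\beta_t=0$ gives the linear model. A clipped link takes $\beta_t$ to be a fixed function of the current linear predictor. We let it depend on the whole past.

**Proposition 2.3.** *Model (2.1) can be specified, with $E\beta_t=0$ for all $t$, in either of the following ways.*

(a) *Given $B\ge9\pi\|\psi\|$, so that*
$$|D_t-y_t|\le B,\qquad E\eta_t^2\le\tfrac14,\qquad E\beta_t^2\le400\|\psi\|^2/B^2 .$$

(b) *Given $z\ge2$ and $s,M,\bar s$ as in Proposition 2.1, so that*
$$|D_t-y_t|\le\bar s\|\psi\|\{z+9\pi(M+3)\},\qquad E(\eta_t^2\mid D_{<t})=s^2,\qquad E|\beta|^2\le72n\bar s^2e^{-z^2/2}.$$

**Remark 2.1.** Feeding rounding errors back through a linear filter is classical noise shaping (Gerzon & Craven, 1989). Its worst-case range is governed by $\sum_j|\psi_j|$, which may be infinite. The bounds on $|D_t-y_t|$ above hold on every path and involve only $\|\psi\|$.

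## 3 Stationary bounded $\mathbb Z$-valued models

### 3.1 Conditional mean and variance

**Theorem 3.1.** *For every $\epsilon\in(0,1)$ there is a number $x_0(\epsilon)$ with the following property. Suppose that $\tau\ge1/2+\epsilon$ and $m\ge x\sigma$, where $x\ge x_0(\epsilon)$. Put*
$$\delta=\exp\Big\{-(1-\epsilon)\frac{\tau^2}{\tau^2+4}\cdot\frac{x^2}{2}\Big\}.$$
*Then $(\mu,f)$ has a realization with $\sigma_t^2\ge(1-\delta)\tau^2$ almost surely. It satisfies*
$$E(\mu_t-\xi_t)^2\le\delta\tau^2,\qquad E|\sigma_t^2-\tau^2|\le2\delta\tau^2. \tag{3.1}$$

The mean and all autocovariances are matched exactly. Only the conditional moments carry an error.

### 3.2 Autocorrelation structure

If the conditional moments are left free, the requirement on the range is explicit.

**Theorem 3.2.** *The pair $(\mu,f)$ has a realization whenever*
$$\tau>\frac12\qquad\text{and}\qquad \min(\mu,d-\mu)\ge\sigma\Big(\sqrt2+\frac{40}{\tau-1/2}\Big). \tag{3.2}$$

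**Remark 3.1.** Fix an autocorrelation function, and hence the ratio $\Lambda=\sigma/\tau$. As $m\to\infty$, condition (3.2) admits all variances in a range
$$\{\tfrac14+o(1)\}\Lambda^2\le\sigma^2\le\{\tfrac12-o(1)\}\min(\mu,d-\mu)^2 .$$
This is the analogue of (1.1) for series. By Proposition 1.1, neither constant can be improved for all autocorrelation functions.

### 3.3 Ergodicity and mixing

**Theorem 3.3.** *Assume the conditions of Theorem 3.1, with $x_0(\epsilon)$ suitably enlarged, or assume (3.2) with strict inequality. The realization in the corresponding theorem can be chosen as follows.*

(a) *If $f$ is a lower semicontinuous function from the circle to $(0,\infty]$, it is absolutely regular ($\beta$-mixing), and hence ergodic.*

(b) *If $f$ is positive and continuous and $\gamma$ decays geometrically, it is $\phi$-mixing at a geometric rate.*

Part (b) covers all causal invertible ARMA spectra. Part (a) also covers their fractionally integrated versions with memory parameter in $(0,1/2)$.

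## 4 Optimality of the link

Let $\delta(\mu,f,d)$ be the infimum of $E(\mu_t-\xi_t)^2/\tau^2$ over all realizations, with $\inf\emptyset=\infty$. This infimum ranges over all link functions and all conditional distributions.

**Theorem 4.1.** *Fix $d$, $\mu\in(0,d)$ and $\sigma>\tau>0$, and put $\theta=(1-\tau^2/\sigma^2)^{1/2}$. Define*
$$f_n(\omega)=\frac{\tau^2}{|1-\theta I(e^{i\omega})^n|^2},\qquad I(z)=\frac{z(2z-1)}{2-z}.$$
*Then $f_n$ is a causal invertible ARMA$(2n,n)$ spectral density with variance $\sigma^2$ and prediction error variance $\tau^2$. The number $\delta_\infty=\min\{1,\liminf_n\delta(\mu,f_n,d)\}$ satisfies*
$$\delta_\infty\ge\frac{1-\theta}{1+\theta}\,E\Big(\theta\sqrt{1-\delta_\infty}\,G-\frac m\sigma\Big)_+^2. \tag{4.1}$$
*In particular $\delta_\infty>0$, so for large $n$ no realization has a linear conditional mean.*

Let $\delta^*(x,\tau)$ be the supremum of $\delta(\mu,f,d)$ over all triples with prediction error variance $\tau^2$ and $m\ge x\sigma$.

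**Corollary 4.1.** *If $\tau<1/2$ or $x<\sqrt2$, then $\delta^*(x,\tau)=\infty$. If $\tau>1/2$, then*
$$-\frac12\le\liminf_{x\to\infty}\frac{\log\delta^*(x,\tau)}{x^2}\le\limsup_{x\to\infty}\frac{\log\delta^*(x,\tau)}{x^2}\le-\frac12\cdot\frac{\tau^2}{\tau^2+4}.$$

## 5 Discussion

Two numbers govern whether bounded counts can imitate every Gaussian series. Discreteness requires a prediction error variance of at least $1/4$. Boundedness requires the mean to lie at least $\sqrt2$ standard deviations from each barrier. Beyond these thresholds, with the margin in (3.2), the autocovariance function is unrestricted. A nonlinear link cannot be avoided in general, but its effect can be made as small as a Gaussian tail.

These are existence results, and we give no efficient algorithm for the link. The constant $40$ is not optimized, so the sufficient conditions do not cover small $d$. The case $\tau=1/2$ and the exact exponent at a fixed $\tau$ remain open.

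## Supplementary Material

### S1.1 Proof of Proposition 1.1

(a) We apply (1.1) to a partial sum, as in Yamada (1961). Choose $k\ge1$ with $R(k\mu)>\tau^2$. For $0<\rho<1$ let $a_\rho(z)=\sum_{j=0}^{k-1}(\rho z)^j$ and $f=\tau^2/|a_\rho(e^{i\omega})|^2$.

The polynomial $a_\rho$ is a product of $k-1$ factors $1-\rho\zeta z$ with $|\zeta|=1$. Also $|1-\rho w|^2\ge\rho|1-w|^2$ when $|w|=1$. A realization would therefore satisfy
$$R(k\mu)\le\operatorname{var}(D_1+\dots+D_k)=\langle|a_1|^2f\rangle\le\tau^2\rho^{1-k}.$$
This fails for $\rho$ close to $1$.

(b) Choose $k\ge2$ with $\sqrt2\cos(\pi/2k)>x$, and put $\omega=\pi/k$. Take the autoregressive polynomial $1-2\rho z\cos\omega+\rho^2z^2$. By the Yule–Walker equations, its autocorrelation at lag $j$ tends to $\cos j\omega$ as $\rho\uparrow1$.

Let $X_t=\pm(D_t-\mu)/\sigma$, with the sign chosen so that $X_t\ge-m/\sigma$. Write
$$S_j=\frac{X_1\sin j\omega-X_0\sin(j-1)\omega}{\sin\omega}=A\cos(j\omega+\Theta),\qquad A\ge0.$$
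For fixed $j$, the quantity $E(X_j-S_j)^2$ depends only on $\rho$ and tends to $0$. Since $A^2=k^{-1}\sum_{j=0}^{2k-1}S_j^2$, we get $EA^2\to2$.

Some $j\in\{0,\dots,2k-1\}$ has $S_j\le-A\cos(\pi/2k)$. Hence
$$A\cos(\pi/2k)\le m/\sigma+\max_{0\le j<2k}|X_j-S_j| .$$
Taking $L^2$ norms gives $m/\sigma>x$ for $\rho$ close to $1$. ∎

### S1.2 Proof of Proposition 2.1

First, every $y$ has an unbiased integer rounding with variance exactly $1/4$ and error at most $3/2$. Indeed, let $k$ be an integer nearest to $y$. The law on $\{k-1,k+1\}$ with mean $y$ has variance at least $3/4$, so a suitable mixture of it with random rounding has variance $1/4$.

Let $G_1$ be standard normal. Let $Z$ be its conditional mean given its truncation $\max\{-M,\min(G_1,M)\}$. Then $E(|G_1|\mid Z)=|Z|\le M+1$, and
$$1-EZ^2\le E(|G_1|-M)_+^2\le EG_1^4/(16M^2)\le M^{-2}.$$
Put $\alpha^2=(s^2-1/4)/EZ^2$. Let $D$ be the above rounding of $y+\alpha Z$, with error $\rho$. Then $\eta=\alpha Z+\rho$ has mean $0$ and variance $s^2$.

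Put $\alpha'=(\bar s^2-\alpha^2)^{1/2}\ge2$, so that $\alpha'\sqrt{2/\pi}>3/2$. Given $(G_1,\rho)$, draw a sign $J$ with mean $\rho/(\alpha'\sqrt{2/\pi})$. Since $E(\rho\mid G_1)=0$, this sign is fair and independent of $G_1$.

With a further independent standard normal $G_2$, the variable $G=(\alpha G_1+\alpha'J|G_2|)/\bar s$ is standard normal. It satisfies
$$E(\bar sG\mid Z,\rho)=\eta,\qquad E(|G|\mid Z,\rho)\le M+2.$$
Conditioning on $D$ finishes the proof. ∎

### S1.3 Proof of Proposition 2.2

Replacing $v_k$ by $bv_k$ and $\eta_k$ by $\eta_k/b$, we may assume $b=1$.

*Step 1: splitting.* We define probability densities $p_k=\phi_k^2$ on $\mathbb R^n\times\{0,1\}^{n-k}$, for $k=n,\dots,0$. Integrals include summation over the binary labels $\ell$. Let
$$\phi_n(x)=\prod_{i=1}^nB^{-1/2}\cos\{\pi x_i/(2B)\}\,1(|x_i|\le B).$$
Given $p_k$, write $P_\pm=p_k(x\pm3v_k,\ell)$. Following Karingula & Lovett (2026), set
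$$p_{k-1}(x,0,\ell)=\tfrac12\max(P_+,P_-),\qquad p_{k-1}(x,1,\ell)=\tfrac12\min(P_+,P_-).$$

The mixed terms in $\|\partial_u\phi_n\|_2^2$ vanish, so $\|\partial_u\phi_n\|_2=\pi|u|/(2B)$. Sorting a pair of numbers is a Euclidean contraction. Downward induction therefore gives
$$\|\phi_k(\cdot+u,\cdot)-\phi_k\|_2\le\pi|u|/(2B)$$
for all $k$ and $u$. In particular,
$$H_k:=\|\sqrt{P_+}-\sqrt{P_-}\|_2\le3\pi|v_k|/B\le1/3 .$$
The Cauchy–Schwarz inequality gives $\int|P_+-P_-|\le2H_k$. It follows that
$$q_k:=\frac12\int\min(P_+,P_-)\ge\frac{1-H_k}2\ge\frac13,\qquad \int\frac{(P_+-P_-)^2}{2\max(P_+,P_-)}\le2H_k^2. \tag{S.1}$$

*Step 2: reversing the splits.* Draw $(X_0,L_1,\dots,L_n)$ from $p_0$, and independently draw fair independent signs $J_1,\dots,J_n$. At step $k$, evaluate $P_\pm$ at $(X_{k-1},L_{>k})$ and choose a sign $S_k$ as follows.

- If $L_k=1$, put $S_k=J_k$.
- If $L_k=0$, use fresh randomness to draw $S_k$ with mean $(P_+-P_-)/\max(P_+,P_-)$.

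Put $X_k=X_{k-1}+3S_kv_k$.

Suppose that $(X_{k-1},L_{\ge k})$ has density $p_{k-1}$. Then the density of $(X_{k-1},L_{>k})$ on the event $S_k=\pm1$ is
$$\tfrac14\min(P_+,P_-)+\tfrac14\{\max(P_+,P_-)\pm(P_+-P_-)\}=\tfrac12P_\pm .$$
Hence $(X_k,L_{>k})$ has density $p_k$ and is independent of the fair sign $S_k$. Later steps use only $(X_k,L_{>k})$ and new randomness, so $S_1,\dots,S_n$ are independent fair signs. Moreover, $\|X_n\|_\infty\le B$ and $EX_0=EX_n=0$.

Let $C_k=1(L_k=0)(P_+-P_-)/\max(P_+,P_-)$. Then
$$E(S_k\mid J)=q_kJ_k+c_k(J_{<k}),\qquad c_k(J_{<k})=E(C_k\mid J_{<k}).$$
We have $Ec_k=ES_k=0$, and (S.1) gives $Ec_k^2\le EC_k^2\le2H_k^2$.

*Step 3: the corrections.* Extend $c_k$ to the multilinear polynomial $c_k(\zeta)=\sum_Ac_{k,A}\prod_{j\in A}\zeta_j$, where $A\subseteq\{1,\dots,k-1\}$. Then $c_{k,\emptyset}=0$ and $\sum_Ac_{k,A}^2\le2H_k^2$. Define
$$\zeta_k=\eta_k/(3q_k)\in[-1,1],\qquad \beta_k=3c_k(\zeta_{<k}).$$

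For (a), fix $\eta$ and repeat Step 2 with independent signs $J_k$ of means $\zeta_k$. Write $E_\zeta$ for the new expectation. The new law is absolutely continuous with respect to the old one, and $3E_\zeta S_k=\eta_k+\beta_k$. Therefore
$$\sum_k(\eta_k+\beta_k)v_k=E_\zeta X_n\in[-B,B]^n .$$
Let $\mathrm{KL}$ denote relative entropy with respect to independent fair signs. Pinsker's inequality, superadditivity and data processing give
$$\tfrac12\sum_k(E_\zeta S_k)^2\le\mathrm{KL}(S)\le\mathrm{KL}(J)\le\sum_k\zeta_k^2\le|\eta|^2 .$$
This is the second bound in (a).

For (b), the $\zeta_k$ are martingale differences with conditional variances at most $s^2\le1$. Write a multilinear polynomial as $c'+\zeta_jc''$, where $\zeta_j$ is its last variable. Its mean is $Ec'$, and its second moment is at most $E(c')^2+s^2E(c'')^2$. Induction gives $E\beta_k=0$ and
$$E\beta_k^2\le9\sum_As^{2|A|}c_{k,A}^2\le18s^2H_k^2\le162\pi^2s^2|v_k|^2/B^2 .$$
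Since $162\pi^2<1600$, the proof is complete. ∎

### S1.4 Proof of Proposition 2.3

Let $\Psi=(\psi_{t-k})_{t,k\le n}$, with $\psi_j=0$ for $j<0$, and let $v_k$ be its columns. All rows and columns of $\Psi$ have norm at most $\|\psi\|$. Model (2.1) reads
$$D-y=\Psi(\eta+\beta). \tag{S.2}$$

(a) Let $D_t$ be the random rounding of $\lambda_t$. Take $\beta_t$ from Proposition 2.2 with $b=1$ and $s=1/2$.

(b) We use two corrections. The first comes from a conditioned Gaussian vector. The second handles the small error that the first leaves behind.

*Step 1: a Gaussian map.* Let $K=\{u\in\mathbb R^n:\|\Psi u\|_\infty\le z\|\psi\|\}$, a symmetric convex body. Šidák's (1967) inequality states that the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The measure $\pi_K$ of $K$ is thus at least $(1-e^{-z^2/2})^n$.

Let $T=(T_t)$ be the increasing triangular map that sends the standard Gaussian law to the same law conditioned on $K$. Thus $T_t$ depends on the first $t$ coordinates and is a conditional quantile transform in the last of them.

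We use two facts about an increasing map $T_0$ that sends $N(0,1)$ to a law $\nu$.

- $E\{T_0(G)-G\}^2$ is at most twice the relative entropy of $\nu$ with respect to $N(0,1)$ (Talagrand, 1996).
- If $\nu$ has a log-concave density with respect to $N(0,1)$, then $T_0$ is $1$-Lipschitz (Caffarelli, 2000).

For independent standard normal $G_1,\dots,G_n$, put $\Delta_t=\bar s\{T_t(G_{\le t})-G_t\}$. The symmetry of $K$ gives $E\Delta_t=0$. The first fact and the chain rule for relative entropy give
$$\sum_tE\Delta_t^2\le-2\bar s^2\log\pi_K\le4n\bar s^2e^{-z^2/2}. \tag{S.3}$$
Marginals of log-concave functions are log-concave (Prékopa, 1973), so the second fact applies to each conditional law. Thus $T_t$ has slope in $[0,1]$ in its last argument, and $\Delta_t$ is $\bar s$-Lipschitz in $G_t$.

*Step 2: the recursion.* At time $t$, given everything drawn earlier, draw $(D_t,G_t)$ from Proposition 2.1 with $y=\lambda_t$. Two properties hold whatever function of $D_{<t}$ is used for $\lambda_t$. First, $G_t$ is standard normal and independent of $(D_{<t},G_{<t})$. Second, given $D_1,\dots,D_n$, the $G_t$ are independent, and the law of $G_t$ depends only on $D_{\le t}$.

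Define
$$\beta_t'=E(\Delta_t\mid D_{<t}),\qquad \eta_t'=\beta_t'-E(\Delta_t\mid D_{\le t}).$$
By the first property, $\beta_t'$ can be computed before $\lambda_t$ is chosen. The $\eta_t'$ are martingale differences. By the second property, the two terms in $\eta'_t$ average over the same law of $G_{<t}$ and differ only in the law of $G_t$. The Lipschitz bound therefore gives
$$|\eta_t'|\le\bar s\{E(|G_t|\mid D_{\le t})+E|G|\}\le\bar s(M+3)=:b .$$
Let $\beta_t''$ be the correction of Proposition 2.2 evaluated at $\eta'_{<t}$, with $B=9\pi b\|\psi\|$. Set $\beta_t=\beta_t'+\beta_t''$. This completes the recursion, and $E\beta_t=0$.

*Step 3: the bounds.* Since $\eta_t=E(\bar sG_t\mid D_{\le t})$, the second property yields
$$\eta+\beta=\bar s\,E\{T(G_{\le n})\mid D_{\le n}\}+(\eta'+\beta'').$$
The conditional mean lies in the convex set $K$. The range bound now follows from (S.2) and Proposition 2.2(a).

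Orthogonality and Proposition 2.2(a) give $E|\beta''|^2\le17E|\eta'|^2$. Hence
$$E|\beta|^2\le18\big(E|\beta'|^2+E|\beta''|^2/17\big)\le18\big(E|\beta'|^2+E|\eta'|^2\big)\le18\sum_tE\Delta_t^2 ,$$
and (S.3) finishes the proof. ∎

### S1.5 Proofs of Theorems 3.1 and 3.2

A *test function* is a nonconstant, real, even trigonometric polynomial $h$. For $u\in\mathbb R^n$ put $Q_h(u)=\langle h\,|\sum_tu_te^{it\omega}|^2\rangle$. Terms $O(1)$ are bounded uniformly in $n$ and $y$, and may depend on the test function.

The following lemma turns one-sided estimates into exact autocovariances. Its separation step is the classical argument behind the McMillan–Shepp criterion.

**Lemma S1.** *Let $s\ge0$. Suppose that for every test function $w\ge0$, every $n$ and every $y\in\mathbb R^n$, there is an integer random vector $D$ with $ED=y$ and*
$$\|D-y\|_\infty\le m-\sqrt2\sigma,\qquad \operatorname{var}(D_t\mid D_{<t})\ge s^2,\qquad EQ_w(D-y)\le n\langle wf\rangle+O(1).$$
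*Then $(\mu,f)$ has a realization with $\sigma_t^2\ge s^2$ almost surely.*

*Proof.* Let $\mathcal M$ be the set of stationary laws on $\{0,\dots,d\}^{\mathbb Z}$ with mean $\mu$ and $\sigma_t^2\ge s^2$. The last condition says that
$$E[\{(D_0-c)^2-s^2\}1_A]\ge0$$
for all real $c$ and all cylinder events $A\in\mathcal F_{-1}$. So $\mathcal M$ is convex and weakly compact, and each autocovariance is a continuous affine function on it. This form of the condition also shows that a lower bound on a conditional variance passes to any smaller conditioning $\sigma$-field.

Fix a test function $h$, with minimum $c=h(\omega_0)$. If $c\ge0$, put $w=h$ and $Y_t=0$. If $c<0$, put
$$w=h-c,\qquad Y_t=\sqrt2\sigma\cos(\omega_0t+U),$$
where $U$ is uniform on $\{0,\pi/2,\pi,3\pi/2\}$. In both cases $EY_t=0$ and $EQ_h(Y)=n\sigma^2\min(c,0)+O(1)$.

Given $U$, apply the hypothesis with $y_t=\mu+Y_t$. Then $D_t\in\{0,\dots,d\}$ and $ED_t=\mu$, and $D-y$ is uncorrelated with $Y$. Since $h\le w$,
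$$EQ_h(D-\mu)\le EQ_h(Y)+EQ_w(D-y)\le n\langle hf\rangle+O(1).$$
Concatenate independent copies of this block and shift the origin uniformly. The resulting law belongs to $\mathcal M$. Its spectral measure $F$ satisfies $\int h\,dF=n^{-1}EQ_h(D-\mu)$. Letting $n\to\infty$ gives
$$\min_{\mathcal M}\int h\,dF\le\langle hf\rangle .$$
By continuity this also holds for constant $h$.

Suppose that $\gamma$ lay outside the compact convex set of autocovariance sequences of $\mathcal M$. A linear functional of finitely many lags would then separate it strictly from that set. This contradicts the last inequality. ∎

*A common preparation.* Let $w\ge0$ be a test function, and let $\kappa\ge0$ be such that $g=w+\kappa>0$. Put $\Gamma=\exp\langle\log g\rangle$. By the Fejér–Riesz theorem, $g=\Gamma|a(e^{i\omega})|^2$ for a real polynomial $a$ with $a(0)=1$ and no zeros in the closed unit disc.

We use model (2.1) with $\psi(z)=1/a(z)$. Then
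$$\|\psi\|^2=\Gamma\langle1/g\rangle,\qquad \kappa|\psi(e^{i\omega})|^2\le\Gamma,\qquad \Gamma\tau^2\le\langle wf\rangle+\kappa\sigma^2. \tag{S.4}$$
The last relation is Jensen's inequality applied to $gf$.

Extend $N=D-y$ by zero. By (S.2), $(a*N)_t=\eta_t+\beta_t$ for $1\le t\le n$. At most $\deg a$ other terms of $a*N$ are nonzero, and these are bounded. Since $\beta_t$ is predictable,
$$EQ_w(N)=\Gamma\big(E|\eta|^2+E|\beta|^2\big)-\kappa E|N|^2+O(1). \tag{S.5}$$
Also $EN=0$, because $E\eta_t=E\beta_t=0$.

*Proof of Theorem 3.2.* Normalize $\langle wf\rangle=1$ and take $\kappa=(2\tau-1)/\sigma^2$. By (S.4),
$$\Gamma\le\frac2\tau,\qquad \|\psi\|^2\le\frac\Gamma\kappa\le\frac{\sigma^2}{\tau(\tau-1/2)}.$$
Apply Proposition 2.3(a) with $B=40\sigma/(\tau-1/2)$, which satisfies $9\pi\|\psi\|\le B\le m-\sqrt2\sigma$. We obtain
$$E\eta_t^2+E\beta_t^2\le\frac14+\frac{\tau-1/2}{4\tau}\le\frac\tau2 .$$
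Now (S.5) gives $EQ_w(N)\le n+O(1)$. Lemma S1 with $s=0$ applies. ∎

*Proof of Theorem 3.1.* Put $c=\tau^2/(\tau^2+4)\in[1/17,1]$ and
$$s^2=(1-\delta)\tau^2,\qquad M=\sqrt x,\qquad z=x\sqrt{c(1-\epsilon/2)},\qquad L^2=\frac{\sigma^2}{(1-1/x)s^2}>1 .$$
For $x$ large in terms of $\epsilon$ alone, we have $s\ge1/2$ and $M,z\ge2$. Since $\bar s^2\le\tau^2/\{c(1-1/x)\}$, we also have, for such $x$,
$$\bar sL\{z+9\pi(M+3)\}\le\sigma x\{\sqrt{1-\epsilon/2}+o(1)\}\le m-\sqrt2\sigma, \tag{S.6}$$
$$72\bar s^2e^{-z^2/2}\le72\cdot34\,\tau^2\delta\,e^{-\epsilon x^2/68}\le\delta\tau^2/x. \tag{S.7}$$

We next choose $\kappa$. The quantity $\|\psi\|^2=\Gamma\langle1/g\rangle$ is continuous in $\kappa>0$ and tends to $1$ as $\kappa\to\infty$. If it equals $L^2$ for some $\kappa>0$, take that value.

Otherwise it stays below $L^2$. Letting $\kappa\downarrow0$ gives $e^{\langle\log w\rangle}\langle1/w\rangle\le L^2$. Here $\langle\log w\rangle$ is finite, so $1/w$ is integrable and the nonnegative polynomial $w$ has no zero. We then take $\kappa=0$. In both cases
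$$\|\psi\|\le L,\qquad \kappa\|\psi\|^2=\kappa L^2 .$$

Apply Proposition 2.3(b). The conditional variances equal $s^2$, and (S.6) gives the range required by Lemma S1. From $N=\Psi\eta+\Psi\beta$ we get
$$|N|^2\ge(1-1/x)|\Psi\eta|^2-(x-1)|\Psi\beta|^2 .$$
The $\psi_j$ decay geometrically, so $E|\Psi\eta|^2=ns^2\|\psi\|^2+O(1)$. By (S.4), $\kappa|\Psi\beta|^2\le\Gamma|\beta|^2$. Therefore
$$\kappa E|N|^2\ge n\kappa\sigma^2-(x-1)\Gamma E|\beta|^2+O(1).$$
Insert this in (S.5), and then use (S.7) and (S.4):
$$\begin{aligned}EQ_w(N)&\le\Gamma\big(ns^2+xE|\beta|^2\big)-n\kappa\sigma^2+O(1)\\&\le n(\Gamma\tau^2-\kappa\sigma^2)+O(1)\le n\langle wf\rangle+O(1).\end{aligned}$$
Lemma S1 gives a realization with $\sigma_t^2\ge s^2$.

By (1.2), the nonnegative numbers $E(\mu_t-\xi_t)^2$ and $E(\sigma_t^2-s^2)$ add up to $\delta\tau^2$. This proves (3.1). ∎

### S1.6 Proof of Theorem 3.3

Let $s^2=(1-\delta)\tau^2$ in the setting of Theorem 3.1, and $s=0$ in that of Theorem 3.2. For $\varrho>0$, call a spectral density $q$ *admissible* if
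$$\langle q\rangle<\sigma^2+\varrho,\qquad \exp\langle\log q\rangle>\tau^2-\varrho .$$
For small $\varrho$, every admissible $q$ has a realization with mean $\mu$ and conditional variance at least $s^2$. Under strict (3.2) this is immediate. In the other case, apply Theorem 3.1 with $\epsilon/2$ and a slightly smaller $x$.

Both constructions below join stretches of independent realizations at independent times. Conditioning on those times, and on the types of the stretches, shows that the mean and the lower bound $s^2$ are preserved.

(a) Put $r_0=f$. Suppose that $r_j\ge f$ is even, lower semicontinuous and admissible. It has a positive minimum and is an increasing limit of continuous functions. So there is a positive even trigonometric polynomial $q_j\le r_j$ with $\langle q_j\rangle$ and $\langle\log q_j\rangle$ arbitrarily close to $\langle r_j\rangle$ and $\langle\log r_j\rangle$.

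Choose $q_j$ so that both $q_j$ and $r_{j+1}=2r_j-q_j\ge r_j$ are admissible. Since $\langle r_j\rangle$ stays bounded,
$$f=\sum_{j\ge0}2^{-j-1}q_j\quad\text{in }L^1 .$$
Choose distinct primes $n_j>\deg q_j$. Let $\tilde q_j$ be obtained from $q_j$ by dividing its $k$th Fourier coefficient by $1-|k|/n_j$, for $|k|\le\deg q_j$. If $n_j$ is large enough, $\tilde q_j$ is positive and admissible.

A block of type $j$ consists of $n_j$ consecutive values of a realization of $\tilde q_j$. Form the stationary renewal concatenation of independent blocks, where type $j$ has probability proportional to $2^{-j-1}/n_j$. The block covering time $0$ then has type $j$ with probability $2^{-j-1}$, and time $0$ is uniform within it. The autocovariance at lag $k$ is
$$\sum_j2^{-j-1}(1-|k|/n_j)_+\langle\tilde q_je^{ik\omega}\rangle=\gamma(k).$$

The type, the contents of the current block and the position within it form a stationary irreducible Markov chain on a countable set. It is aperiodic because the $n_j$ are coprime. Such a chain is absolutely regular (Bradley, 2005, Theorem 3.2), and $D_t$ is a function of its state.

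(b) For $\rho<1$ close to $1$, the sequence $\rho^{-|k|}\gamma(k)$ has a spectral density uniformly close to $f$. This density is positive and admissible.

Take independent realizations of it, and switch to a fresh one at each time independently with probability $1-\rho$. The resulting stationary series has autocovariance $\rho^{|k|}\rho^{-|k|}\gamma(k)=\gamma(k)$.

The event that a switch occurs in $\{1,\dots,k\}$ has probability $1-\rho^k$ and is independent of $\mathcal F_0$. On this event, $(D_t)_{t\ge k}$ is determined by variables independent of $\mathcal F_0$. The $\phi$-mixing coefficient at lag $k$ is therefore at most $\rho^k$. ∎

### S1.7 Proofs of Theorem 4.1 and Corollary 4.1

The filter chosen in Theorem 4.1 turns every bounded stationary martingale difference sequence into an approximate normal scale mixture. We prove this first, and then use the tail of that mixture. Limits are taken as $n\to\infty$, and the index $n$ is suppressed.

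*Step 1: the filter.* The function $I$ is a Blaschke product with $I(0)=0$, so its powers are orthonormal on the circle. The rational function $\psi=1/(1-\theta I^n)$ has no zeros or poles in the closed disc. Moreover,
$$\psi_0=1,\qquad \|\psi\|^2=\frac1{1-\theta^2}=\frac{\sigma^2}{\tau^2},\qquad |\psi(e^{i\omega})|\le\frac1{1-\theta}.$$
This proves the statements about $f_n$.

Put $\chi=\psi-1=\sum_{l\ge1}\theta^lI^{nl}$, with coefficients $\chi_j$, and define
$$A_k(\omega)=\sum_j\chi_j\chi_{j+k}e^{ij\omega}=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(e^{i(\lambda+\omega)})\overline{\chi(e^{i\lambda})}e^{ik\lambda}\,d\lambda .$$
By Parseval's identity,
$$\sum_k|A_k(\omega)|^2\le(1-\theta)^{-4}. \tag{S.8}$$

Write $I(e^{i\lambda})=e^{i\varphi(\lambda)}$, so that $\varphi'(\lambda)=1+3/(5-4\cos\lambda)$. Then
$$A_0(\omega)=\sum_{l,l'\ge1}\frac{\theta^{l+l'}}{2\pi}\int_{-\pi}^{\pi}e^{in\{l\varphi(\lambda+\omega)-l'\varphi(\lambda)\}}\,d\lambda .$$
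Let $\omega\notin2\pi\mathbb Z$. The analytic function $l\varphi'(\lambda+\omega)-l'\varphi'(\lambda)$ is not identically zero, because its two terms attain their maxima at different points.

Remove short intervals around its finitely many zeros. On the rest of $[-\pi,\pi]$, integration by parts gives a bound $O(1/n)$, uniformly in a neighbourhood of $\omega$. Hence $A_0\to0$ uniformly on compact sets avoiding $2\pi\mathbb Z$. Since $A_0$ is bounded,
$$\sup_\omega|(1-e^{i\omega})A_0(\omega)|\to0,\qquad \max_j\chi_j^4\le\langle|A_0|^2\rangle\to0. \tag{S.9}$$

*Step 2: a normal scale mixture.* If $\delta_\infty=1$, then (4.1) is trivial. Otherwise choose realizations, along a subsequence, with $E(\mu_t-\xi_t)^2\to\delta_\infty\tau^2$. Put $\eta_t=D_t-\mu_t$ and
$$W_t=\sum_j\chi_{t-j}\eta_j,\qquad C_{t,t'}=\sum_j\chi_{t-j}\chi_{t'-j}\sigma_j^2,\qquad V_t=C_{t,t}.$$
Since $|\eta_t|\le d$, the $C_{t,t'}$ are bounded uniformly in $n$.

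The uncentred spectral measure $\nu$ of the stationary series $(\sigma_t^2)$ has mass at most $d^4$. By (S.8) and (S.9), for each fixed $t$,
$$\sum_kEC_{0,k}^2=\int\sum_k|A_k|^2\,d\nu=O(1),\qquad E(V_t-V_0)^2=\int|1-e^{it\omega}|^2|A_0|^2\,d\nu\to0. \tag{S.10}$$

For bounded real $a$ we have $E(e^{ia\eta_j+a^2\sigma_j^2/2}\mid\mathcal F_{j-1})=1+O(|a|^3)$. By telescoping, any summable real sequence $(a_j)$ with bounded $\sum_ja_j^2$ satisfies
$$E\exp\Big(i\sum_ja_j\eta_j+\tfrac12\sum_ja_j^2\sigma_j^2\Big)=1+O(\max_j|a_j|).$$
Fix $u\in\mathbb R$ and put $Z_t=\exp(iuW_t+u^2V_t/2)$. These variables are uniformly bounded. Apply the last formula to $uW_t$ and to $u(W_t-W_{t'})$, and use (S.9). This gives
$$EZ_t\to1,\qquad E\big(Z_t\overline{Z_{t'}}\,e^{-u^2C_{t,t'}}\big)\to1 .$$
Hence $|EZ_t\overline{Z_{t'}}-1|\le O(E|C_{t,t'}|)+o(1)$.

Let $Z^{(H)}=H^{-1}\sum_{t=1}^HZ_t$. The first part of (S.10) and the Cauchy–Schwarz inequality yield
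$$\limsup_nE|Z^{(H)}-1|^2=O(H^{-1/2}).$$
By stationarity and the second part of (S.10),
$$Ee^{iuW_0}=\frac1H\sum_{t=1}^HE\big(Z_te^{-u^2V_t/2}\big)=E\big(Z^{(H)}e^{-u^2V_0/2}\big)+o(1).$$
As $H$ is arbitrary, $Ee^{iuW_0}-Ee^{-u^2V_0/2}\to0$.

Pass to a further subsequence along which $V_0$ converges in law to some $V$. Then $W_0$ converges in law to $\sqrt V\,G$, with $G$ independent of $V$. By (1.2),
$$EV=(\|\psi\|^2-1)(1-\delta_\infty)\tau^2=(1-\delta_\infty)\theta^2\sigma^2 .$$

*Step 3: the barrier.* Put $\beta_t=\mu_t-\xi_t$. The linear innovations are $\eta_t+\beta_t$, so the Wold representation gives
$$\mu_t-\mu=W_t+(\psi*\beta)_t .$$
Because $\mu_t\in[0,d]$, one fixed choice of sign gives $(\pm W_t-m)_+\le|(\psi*\beta)_t|$. Fatou's lemma and the bound on $|\psi|$ imply
$$E(\sqrt V\,G-m)_+^2\le\frac{\delta_\infty\tau^2}{(1-\theta)^2}=\delta_\infty\sigma^2\,\frac{1+\theta}{1-\theta}.$$
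The function $v\mapsto E(\sqrt v\,G-m)_+^2$ has the increasing derivative $P(\sqrt v\,G>m)$, so it is convex. Jensen's inequality now gives (4.1). ∎

*Proof of Corollary 4.1.* For $\tau<1/2$, take constant $f$ and a large half-integer $\mu$, and use (1.1). For $x<\sqrt2$, use Proposition 1.1(b) with $\mu=x\sigma$ and $d\ge2\mu$. The upper bound on the limit superior follows from Theorem 3.1.

For the lower bound, fix $\theta\in(0,1)$. Apply Theorem 4.1 with $\sigma^2=\tau^2/(1-\theta^2)$, $\mu=x\sigma$ and $d\ge2\mu$. Either $\delta_\infty\ge1-\theta^2$, or (4.1) gives
$$\delta_\infty\ge\frac{1-\theta}{1+\theta}E(\theta^2G-x)_+^2=\exp\Big\{-\frac{(1+o(1))x^2}{2\theta^4}\Big\}\qquad(x\to\infty).$$
Since $\delta^*(x,\tau)\ge\delta_\infty$, letting $\theta\uparrow1$ completes the proof. ∎
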